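# Quenched heterogeneities and the finite-size law of temperature chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted Sherrington–Kirkpatrick model of Barucca, Parisi and Rizzo in zero field. The weights are i.i.d., and their law has support $[0,1]$ and dominates a multiple of Lebesgue measure near zero. We prove that the probability of an overlap larger than $q>0$ between inverse temperatures $\beta$ and $\beta+\Delta$ is at most $\exp(1-c_qN\Delta^2/\log^{11}(e+1/\Delta))$. The bound holds for every size $N$, uniformly on compact sets of temperatures. In the spin glass phase, for small $q$ and on average over $\beta$, the exponent is sharp up to the logarithm. For two fixed distinct temperatures we also show that the free energy shift is at least quadratic in $q$.

## 1. Introduction

The mean-field theory of spin glasses describes the equilibrium states at one temperature in great detail. Much less is known about how these states change with the temperature. Temperature chaos [2] is the statement that they change completely, so that configurations sampled at two temperatures are almost orthogonal.

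The replica method assigns to a cross overlap $q$ the probability $\exp(-N\Delta F_{12}(q))$. In the Sherrington–Kirkpatrick (SK) model near the critical temperature it gives the very small shift $\Delta F_{12}\propto |q|^7\Delta T^2$ [3], which Parisi and Rizzo attributed to local homogeneity [4]. Barucca, Parisi and Rizzo [1] tested this idea by multiplying each spin by a quenched weight. Near the critical point of this weighted model (WSK) they found shifts of order $|q|^3\Delta T^2$ for $q\gg\Delta T$ and $q^2|\Delta T|^3$ for $q\ll\Delta T$. They concluded that chaos should be visible in much smaller samples.

That conclusion uses the exponential law at finite $N$, whereas the calculation sends $N$ to infinity first. The rigorous literature also keeps the temperatures fixed as $N\to\infty$. This is the case for Chen and Panchenko [5], for Panchenko's theorem on generic even mixtures [6], for the spherical models of [7], and for the recent proof of chaos in the SK model by Aronow and Lopatto [8]. When $\Delta T$ is close to $N^{-1/2}$, the exponent $N\Delta T^2$ is far smaller than the fluctuations of the logarithm of the partition function, and it cannot be read from a limiting free energy.

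We consider zero field and weight laws with support $[0,1]$ that dominate a multiple of Lebesgue measure near zero. We prove three results.

- The law $\exp(-cN\Delta T^2)$ holds as an upper bound, up to a logarithm of $\Delta T$ in the exponent, at every size and every pair of temperatures in a compact set (Theorem 1).
- For small $q$, a lower bound $\exp(-C(1+N\Delta T^2))$ holds on average over the temperature in the spin glass phase (Theorem 2).
- At any two fixed distinct temperatures, $\Delta F_{12}(q)\ge cq^2$ (Theorem 3). This is the small-overlap enhancement predicted in [1], without the restriction to the critical region.

The mechanism is that a spin of small weight $w$ acts on the others through $\log\cosh\beta wh\simeq\beta^2w^2h^2/2$, where $h$ is its local field. This term has the same covariance structure as the Hamiltonian, but it scales as $\beta^2$ instead of $\beta$. It plays the role of the random entropy of Krzakala and Martin [9]. The idea of comparing two integration-by-parts identities with different temperature ratios is due to Chen and Panchenko [5]. Here the light spins supply the second identity, and the comparison requires no concentration of the energy.

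We first define the model and study it at one temperature. We then expand in the small weights and use the expansion to compare two temperatures. Two proofs are left to the Appendix.

## 2. Heterogeneity transformation

Let $J$ be a symmetric $N\times N$ matrix with zero diagonal and independent centered Gaussian entries of variance $1/N$ above it. Let $w_1,\dots,w_N$ be i.i.d. with law $\lambda$, independent of $J$. For $S\in\{-1,1\}^N$, the transformation $S_i\to w_iS_i$ gives the Hamiltonian, local fields and overlap

$$H(S)=\sum_{i<j}J_{ij}w_iw_jS_iS_j,\qquad h_i(S)=\sum_jJ_{ij}w_jS_j,\qquad R(S,S')=\frac1N\sum_iw_i^2S_iS'_i .$$

The Gibbs measure is $G_\beta\propto e^{\beta H}$, with average $\langle\cdot\rangle_\beta$. We also view it as a measure on the vectors $v=(w_iS_i/\sqrt N)_i$, whose scalar product is $R$. The disorder has law $\mathbb P$. An overline denotes the average over $\lambda$, and $D=\overline{w^2}$.

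Our assumption on the weights is the following.

**(H)** *The support of $\lambda$ is $[0,1]$, and $\lambda(dw)\ge c_0\,dw$ on $[0,r_0]$ for some $c_0,r_0>0$.*

The uniform law satisfies (H). So does any law on $[0,1]$ mixed with an arbitrarily small fraction of the uniform law. The endpoint $1$ is a normalization, since rescaling the weights rescales $\beta$.

Inverse temperatures lie in a fixed compact interval $I\subset(0,B]$. Constants $c,C>0$ may depend on $\lambda$ and $I$.

**Removing a spin.** A superscript $-$ refers to the system with site $N$ deleted and all normalizations unchanged. Write $w=w_N$ and $h=h_N$. Given the remaining disorder, $h$ is a centered Gaussian field with covariance $R^-$, and

$$G_\beta(S)=G^-_\beta(S)\,\frac{e^{\beta wS_Nh(S)}}{2\langle\cosh\beta wh\rangle^-_\beta}.\tag{1}$$

Consider an average of $\cosh\beta wh$, or of a fixed product of such terms, over a measure independent of $h$. It is at least $1$, and all its moments are bounded by Jensen's inequality.

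**The norm of $J$.** Gaussian concentration gives $\mathbb Ee^{N\|J\|^2/16}\le e^{CN}$. If a law $\mathbb P'$ has density at most $\exp(CN+N\|J\|^2/32)$, it follows that

$$\mathbb E'e^{A\|J\|^2}\le\big(\mathbb E'e^{N\|J\|^2/32}\big)^{32A/N}\le C(A)\qquad\text{for }N\ge32A.\tag{2}$$

## 3. Weighted SK model (WSK)

### 3.1 The Parisi solution

For a probability measure $\nu$ on $[0,1]$ and $a\ge0$, let $\Phi=\Phi^a_\nu$ solve

$$\partial_t\Phi+\tfrac12\big(\Phi_{yy}+\nu[0,t]\,\Phi_y^2\big)=0,\qquad\Phi(1,y)=\log2\cosh ay,$$

and set

$$\psi_\nu(a)=\Phi^a_\nu(0,0)-\frac{a^2}2(1-D),\qquad
\mathcal P(\nu)=\overline{\psi_\nu(\beta w)}-\frac{\beta^2}4\Big(D^2-\int q^2d\nu\Big).$$

The functional $\mathcal P$ is weakly continuous. Let $\mu$ be any minimizer and $f=\mathcal P(\mu)$. For $\Phi=\Phi_\mu^a$, let $Y_t$ be Brownian motion started at $0$ with drift $\mu[0,t]\Phi_y(t,Y_t)$. Define

$$M^a(t)=E\,\Phi_y(t,Y_t)^2,\qquad\chi^a(t)=E\,\Phi_{yy}(t,Y_t),\qquad\Gamma(t)=\beta^{-2}\,\overline{M^{\beta w}(t)}.$$

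We use the following standard facts [10]. The function $\Phi$ is even in $y$ and has bounded spatial derivatives. For $a>0$ we have $|\Phi_y|\le a$ and $0<\Phi_{yy}\le a^2$. Finally,

$$\dot M^a=E\,\Phi_{yy}^2,\qquad\dot\chi^a=-\mu[0,t]\,\dot M^a,\qquad M^a(0)=0,\qquad \chi^a(1)+M^a(1)=a^2.\tag{3}$$

In particular $\chi^a$ is nonincreasing, and $\chi^a(0)=a^2+O(a^4)$.

**Lemma 1.** *For any weight law on $[0,1]$ with $0<D<1$, every minimizer $\mu$ is supported in $[0,D]$. It satisfies $\Gamma(q)=q$ on its support, and*

$$0\in\operatorname{supp}\mu,\qquad\overline{\chi^{\beta w}(0)^2}\le\beta^2.$$

*If $\beta>\beta_c=(\overline{w^4})^{-1/2}$, then $\mu\ne\delta_0$.*

The proof is in Appendix A1.

The free energy $N^{-1}\mathbb E\log\sum_Se^{\beta H(S)}$ converges to $f$. For finitely many weights this is Panchenko's multi-species formula [11, Theorem 1], with the nonnegative definite variance matrix $\beta^2w_s^2w_t^2/2$. That formula minimizes over measures on $[0,D]$, which gives the same value by Lemma 1. General laws follow by rounding the weights, since both sides are continuous under uniformly small changes of the weights.

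### 3.2 The cavity free energy in rare samples

Let $G$ be a possibly random probability measure on a sphere $|v|^2=D'\le1$. Let $h$ be an independent Gaussian field with covariance $v\cdot v'$. The second derivative of $\psi(a)=E\log\langle2\cosh ah\rangle$ is bounded on compact sets, uniformly in $G$. Taylor expansion gives, also uniformly,

$$\psi(a)=\log2+\frac{a^2}2ED'-\frac{a^4}4E\langle(v\cdot v')^2\rangle+O(a^6).\tag{4}$$

The function $\psi_\mu$ is a limit of such functions, with $G$ a Ruelle cascade. It is therefore $C^1$ and satisfies (4) with coefficients $D$ and $\int q^2d\mu$.

We use the usual perturbation [12], but only as a tool in the proofs. Let $g=\sum_{p\ge1}2^{-p}x_pg_p$. Here the $x_p$ are i.i.d. uniform on $[1,2]$, and the $g_p$ are independent Gaussian fields with covariances $(v\cdot v')^p$. Let $\langle\cdot\rangle_s$ be the average for the measure proportional to $e^{sg}G$. By Jensen's inequality its density satisfies

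$$\frac{e^{sg(v)}}{\langle e^{sg}\rangle}\le e^{s(g(v)-\langle g\rangle)},\tag{5}$$

so its $j$-th moment is at most $e^{Cj^2s^2}$. The Aizenman–Sims–Starr functional [13] of the perturbed measure is

$$\mathcal A_s(G)=\overline{E\log\langle2\cosh\beta wh\rangle_s}-\frac{\beta^2}4\Big(D^2-E\langle(v\cdot v')^2\rangle_s\Big),$$

where $E$ averages over $g$ and $h$ only.

Call a sequence of disorder laws $\hat{\mathbb P}$, with $N\to\infty$, *mild* if it has three properties.

1. It is invariant under permutations of the sites.
2. Its density with respect to $\mathbb P$ is at most $e^{o(N)}$.
3. There is a law $\check{\mathbb P}$ such that $d\hat{\mathbb P}/d\check{\mathbb P}\to1$ in $L^2(\check{\mathbb P})$. Under $\check{\mathbb P}$, the variables $w_N,(J_{iN})_i$ have their original law and are independent of the rest.

**Lemma 2.** *Assume (H). Let $\beta_N\to\beta$, let $\hat{\mathbb P}$ be mild, and write $G^-=G^-_{\beta_N}$. For each fixed $s\ge0$,*

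$$\check{\mathbb E}\,E\langle(R^-)^2\rangle_s^-\to\int q^2d\mu,\qquad\check{\mathbb E}\,\mathcal A_s(G^-)\to f .$$

*Proof.* Let $\varphi$ be smooth with compact support in $(0,1)$, and put

$$\varepsilon(S)=\frac1N\sum_i\varphi(w_i)S_ih_i(S),\qquad \varepsilon_*=\overline{\varphi(w)\psi_\mu'(\beta w)}.$$

Change the weights to $w+t\varphi(w)$. This changes $H$ by $tN\varepsilon+O(t^2N\|J\|)$. Using $\mu$ as a trial measure, the new limiting free energy is at most $f+\beta t\varepsilon_*+o(t)$. The variation of $D$ does not contribute at first order, since $\partial_D\mathcal P=0$.

The free energies concentrate exponentially, by Gaussian concentration in $J$ and bounded differences in the weights. So, for small fixed $t$ and outside an event of exponentially small probability,

$$N^{-1}\log\langle e^{\beta_NtN(\varepsilon-\varepsilon_*)}\rangle\le o(t).$$

Markov's inequality, with both signs of $t$, shows that $\mathbb E\,G_{\beta_N}(|\varepsilon-\varepsilon_*|>\delta)$ is exponentially small for every $\delta>0$. Also $|\varepsilon|\le C\|J\|$. Property 2 and (2) then give $\hat{\mathbb E}\langle(\varepsilon-\varepsilon_*)^2\rangle\to0$. By (5) and symmetry,

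$$\hat{\mathbb E}\,E\langle\varphi(w_N)S_Nh_N\rangle_s=\hat{\mathbb E}\,E\langle\varepsilon\rangle_s\to\varepsilon_* .$$

By (1) and (5), the moments of $h_N$ under $\check{\mathbb E}E\langle\cdot\rangle_s$ are bounded. We may therefore replace $\hat{\mathbb E}$ by $\check{\mathbb E}$ on the left. We may also replace $g(v)$ by $g(v^-)$. Their difference has variance $O(1/N)$, so linear interpolation, (5) and Hölder's inequality bound the error by $O(N^{-1/2})$. Now (1) yields

$$\overline{\varphi(w)\psi_N'(\beta_Nw)}\to\overline{\varphi(w)\psi_\mu'(\beta w)},\qquad\psi_N(a):=\check{\mathbb E}\,E\log\langle2\cosh ah\rangle_s^- .$$

The functions $\psi_N$ are precompact in $C^1[0,B]$ and equal $\log2$ at $0$. Since $\varphi$ is arbitrary and $\lambda$ has full support, $\psi_N\to\psi_\mu$ uniformly on $[0,\beta]$. Comparing coefficients in (4) gives the first claim, and the second follows. ∎

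### 3.3 Orthogonal states

For $k\ge2$, let $O_k$ be the event that $k$ replicas have all their mutual overlaps in $(-1/k,1/k)$. A measure that gives little weight to $O_k$ cannot be optimal in the cavity functional.

**Lemma 3.** *Given $\beta$ and $k$, there are $s,\eta,\delta>0$ with the following property. If $G$ is finitely supported on a sphere $|v|^2=D'$, with $|D'-D|\le\eta$ and $G^{\otimes k}(O_k)\le\eta$, then $\mathcal A_s(G)\ge f+\delta$.*

The proof is in Appendix A2. Combining Lemmas 2 and 3 gives a tail bound that holds on all scales from $1$ to $N$.

**Proposition 1.** *Assume (H). For each $k\ge2$ there is $c_k\in(0,1]$ such that, for all $N$, $\beta\in I$ and $0\le\theta\le N$,*

$$\mathbb P\big(G_\beta^{\otimes k}(O_k)\le e^{-\theta}\big)\le e^{1-c_k\theta}.$$

*Proof.* Otherwise, for each $n$ there are $N,\beta_N,\theta$ for which the probability exceeds $e^{1-\theta/n}$. Then $N\ge\theta\ge n$, and we may assume $\beta_N\to\beta$. On $k$ replicas define

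$$\omega=\min\Big\{1,\big(2k\max_{l\ne l'}|R(S^l,S^{l'})|-1\big)_+\Big\},\qquad X=-\log\langle e^{-\theta\omega}\rangle\in[0,\theta].$$

Put $m=n^{-1/2}$. Let $\hat{\mathbb P}$ and $\check{\mathbb P}$ have densities proportional to $e^{mX}$ and $e^{mX^-}$.

We have $\theta|\omega-\omega^-|\le2k$. By (1), all moments of $e^{|X-X^-|}$ are bounded, conditionally on the cavity disorder. Since $m\to0$, the sequence $\hat{\mathbb P}$ is mild.

On the event in the statement, $X\ge\theta-\log2$. Hence

$$\hat{\mathbb P}(X\le\theta/2)\le2e^{-m\theta/2+\theta/n}\to0 .$$

It follows that $(G^-)^{\otimes2k}(O_{2k})\le e^{-X^-}\to0$ in $\check{\mathbb P}$-probability. The self-overlap tends to $D$ in probability, by Hoeffding's inequality and properties 2 and 3. Lemma 3 gives $\mathcal A_s(G^-)\ge f+\delta$ with probability tending to one. Since $\mathcal A_s$ is bounded, this contradicts Lemma 2. ∎

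## 4. Expansion near $w=0$

### 4.1 Extracting the quadratic term

Fix an integer $K\ge1$. Put $\Lambda=K^{11/2}$ and $r=c_1K^{-1/2}$, where $c_1\le r_0$ is a small constant. Let $\ell_n$ be the Legendre polynomials. For $i=0,1$, define $\varphi_i$ by

$$\varphi_i(w)\,\lambda(dw)=\frac{\mathbf 1_{[0,r]}(w)}{(2i)!\,r^{2i+1}}\sum_{n=0}^K(4n+1)\,\ell_{2n}^{(2i)}(0)\,\ell_{2n}(w/r)\,dw .$$

By orthogonality, $\overline{\varphi_i(w)w^{2n}}=\delta_{in}$ for $0\le n\le K$. We have $|\ell_n|\le1$ on $[0,1]$ and $|\ell_n''(0)|\le n(n+1)$. So (H) gives $|\varphi_i|\le CK^4r^{-3}\le C\Lambda$.

**Lemma 4.** *Let $h$ be a centered Gaussian field on a finite set, with variances at most $1$. For $j\le6$, let $\pi_j$ be a probability measure on this set, and let $b_j\in[0,B]$ and $\alpha_j\in[-1,1]$. Put*

$$\Pi(w)=\prod_j\Big(\int\cosh(b_jwh)\,d\pi_j\Big)^{\alpha_j},\qquad\Pi_0=1,\qquad\Pi_1=\frac12\sum_j\alpha_jb_j^2\int h^2d\pi_j .$$

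*Then $\|\overline{\varphi_i\Pi}-\Pi_i\|_{L^2}\le Ce^{-K}$ for $i=0,1$.*

*Proof.* Let $a=2Br$, and let $\Omega$ be the event that $\int\cosh(ah)\,d\pi_j\le3/2$ for all $j$. Apply the inequalities of Markov and Jensen with the $K$-th power, and use $2(\cosh y-1)\le y^2e^{|y|}$. For a standard Gaussian $z$, this gives

$$P(\Omega^c)\le6\,E\big(a^2z^2e^{a|z|}\big)^K\le9\big(4Ka^2e^{Ka^2}\big)^K\le9\cdot4^{-4K},$$

provided $c_1$ is small.

On $\Omega$, each integral in $\Pi(w)$ is within $1/2$ of $1$ for all complex $|w|\le2r$. So $\Pi$ is even, analytic and bounded by $2^6$ on this disc. On $[0,r]$ it is within $C4^{-K}$ of its Taylor polynomial of degree $2K$. Hence $|\overline{\varphi_i\Pi}-\Pi_i|\le C\Lambda4^{-K}$ on $\Omega$.

The $L^4$ norm of $\overline{\varphi_i\Pi}-\Pi_i$ is at most $C\Lambda$. Thus $\Omega^c$ also contributes at most $C\Lambda4^{-K}$ to the $L^2$ norm. Finally, $\Lambda4^{-K}\le Ce^{-K}$. ∎

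### 4.2 An identity at finite $N$

Fix $\beta_1\ne\beta_2$ in $I$, and put $\Delta=|\beta_1-\beta_2|$. Let $\mathbf P$ be the joint law of the disorder and one sample $S$ from $G_{\beta_1}$. We compare the light spins with the Hamiltonian through

$$U=\sum_i\varphi_1(w_i)h_i(S)^2-2\beta_1\zeta H(S),\qquad\zeta=\frac1N\sum_i\varphi_0(w_i).$$

Given $S$, write $R=R(S,\cdot)$. For $0\le\theta\le N$, let $\langle\cdot\rangle_\pm$ be the average for the measure proportional to $e^{\pm\theta R^2}G_{\beta_2}$. Put

$$W=\frac{\langle e^{\theta R^2}\rangle_{\beta_2}}{\langle e^{-\theta R^2}\rangle_{\beta_2}}\in[1,e^{2\theta}],\qquad\kappa_\pm=\langle R^2\rangle_\pm,\qquad\kappa=\kappa_+-\kappa_-\in[0,1].$$

Let $\mathbf P_{t,m}$ have density proportional to $F=e^{tU}W^m$ with respect to $\mathbf P$.

**Proposition 2.** *Assume (H). For $N\ge C$, $m\in[0,1]$ and $|t|\le c/\Lambda$,*

$$\Big|\mathbf E_{t,m}U-Nm\beta_2(\beta_2-\beta_1)\,\mathbf E_{t,m}[\zeta\kappa]\Big|\le C\mathcal E,\qquad\mathcal E:=N\Lambda^2|t|+\Lambda(1+\theta)+Ne^{-K}.$$

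*The constants do not depend on $K$, $\theta$ or $\Delta$.*

*Proof.* We have $|U|\le C\Lambda N(1+\|J\|^2)$, so Jensen's inequality gives $\mathbf EF\ge e^{-CN}$. For small $c$, the bound (2) therefore applies to $\mathbf P_{t,m}$ and to its cavity version. Put $b=R(S,S)^2-\langle R^2\rangle_{\beta_1}$.

*Step 1: the Hamiltonian.* For fixed $S$, let $\partial=N^{-1}\sum_{i<j}w_iw_jS_iS_j\,\partial/\partial J_{ij}$. Then $\partial H(S')=\frac N2R(S,S')^2$, up to a term independent of $S'$. Consequently

$$\partial\log G_{\beta_1}(S)=\tfrac N2\beta_1b,\qquad\partial\log W=\tfrac N2\beta_2\kappa.$$

Also $|\partial h_i(S)|\le1$, so $|\partial U|\le C\Lambda N(1+\|J\|)$. Gaussian integration by parts gives

$$2\,\mathbf E_{t,m}[\zeta H]=N\,\mathbf E_{t,m}\big[\zeta(\beta_1b+m\beta_2\kappa)\big]+O(\mathcal E).\tag{6}$$

*Step 2: removing a spin.* Directly from the definition,

$$\begin{aligned}U-U^-={}&\varphi_1(w)h(S)^2+\sum_{j<N}\varphi_1(w_j)\big(2wS_Nh_j^-J_{jN}+w^2J_{jN}^2\big)\\&-2\beta_1\big(\zeta wS_Nh(S)+N^{-1}\varphi_0(w)H^-\big).\end{aligned}$$

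Condition on the cavity disorder, on $S$ and on $w$, and give $(J_{jN})_j$ its original Gaussian law. The sum $\sum_j\varphi_1(w_j)h_j^-J_{jN}$ is then Gaussian, with variance at most $C\Lambda^2\|J^-\|^2$. Hence

$$|U-U^-|\le C\Lambda\Big(1+\|J^-\|^2+h(S)^2+z^2+\sum_jJ_{jN}^2\Big),\tag{7}$$

where $z$ is Gaussian with variance at most $1$.

Put $Z_\pm=\langle\cosh\beta_2wh\rangle^-_\pm$. Since $|R^2-(R^-)^2|\le2/N$, formula (1) gives

$$F=F^-\Big(\frac{Z_+}{Z_-}\Big)^me^{t(U-U^-)+O(\theta/N)}.\tag{8}$$

By (7), the last factor differs from $1$ by at most $C(|t|\Lambda+\theta/N)e^{C\|J^-\|^2}$ in conditional $L^2$. Moreover, (1), (2), (7), (8) and Jensen's inequality give $\mathbf EF\ge c\,\mathbf E^-F^-$.

Replace the last factor in (8) by $1$, and sum over $S_N$ in (1). The weight that remains is $F^-\Pi(w)$, where

$$\Pi(w)=\frac{\cosh\beta_1wh(S)}{\langle\cosh\beta_1wh\rangle^-_{\beta_1}}\Big(\frac{Z_+}{Z_-}\Big)^m .$$

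This has the form of Lemma 4, with four factors. Suppose an observable has conditional $L^4$ norm $O(N\Lambda)$. By Hölder's inequality and (2), the replacement changes its $\mathbf E_{t,m}$-average by $O(\mathcal E)$.

*Step 3: the light spins.* By symmetry we may replace $\sum_i\varphi_1(w_i)h_i^2$ by $N\varphi_1(w)h(S)^2$. Apply Step 2 and Lemma 4 with $i=1$. We have

$$E\,h(S)^2h(S')^2=R^-(S,S)^2+2R^-(S,S')^2 .$$

The first term on the right drops out, because $\sum_j\alpha_jb_j^2=0$. Thus

$$\mathbf E_{t,m}\sum_i\varphi_1(w_i)h_i^2=N\,\frac{\mathbf E^-\big[F^-(\beta_1^2b^-+m\beta_2^2\kappa^-)\big]}{\mathbf EF}+O(\mathcal E).\tag{9}$$

It remains to return to the full system. Let $X$ be $b$ or $\kappa$. By symmetry, $\mathbf E_{t,m}[\zeta X]=\mathbf E_{t,m}[\varphi_0(w)X]$. Up to $O((1+\theta)/N)$, each Gibbs average of $R^2$ in $X$ equals its cavity value times a ratio of two averages of $\cosh$. The numerator of this ratio uses the cavity measure reweighted by $(R^-)^2$. Step 2 and Lemma 4, now with $i=0$ and at most six factors, give

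$$N\,\mathbf E_{t,m}[\zeta X]=N\,\frac{\mathbf E^-[F^-X^-]}{\mathbf EF}+O(\mathcal E).$$

The right side of (9) is therefore $N\mathbf E_{t,m}[\zeta(\beta_1^2b+m\beta_2^2\kappa)]+O(\mathcal E)$. Subtract $\beta_1$ times (6). The terms containing $b$ cancel, and the claim follows. ∎

We use this identity twice: first to bound $U$, and then to bound $\kappa$.

**Corollary.** *Assume (H). For $N\ge C$, $m\in(0,1]$ and $1\le\theta\le cN$,*

$$\mathbf E_{0,m}\kappa\le\frac C{m\Delta}\Big(K^{11/2}\sqrt{\theta/N}+e^{-K}\Big).\tag{10}$$

*Proof.* Apply Proposition 2 with $m=\theta=0$ and integrate in $t$. For $|t|\le c/\Lambda$, this gives

$$\log\mathbf Ee^{tU}\le CN\Lambda^2t^2+C|t|(\Lambda+Ne^{-K}).$$

The density of $\mathbf P_{0,m}$ is at most $e^{2\theta}$. By Jensen's inequality, $t\,\mathbf E_{0,m}U\le2\theta+\log\mathbf Ee^{tU}$. Taking $t=\pm\Lambda^{-1}\sqrt{\theta/N}$, we obtain

$$|\mathbf E_{0,m}U|\le C\big(\Lambda\sqrt{N\theta}+Ne^{-K}\big).$$

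Since $\mathbb E\zeta=1$, the same argument with Hoeffding's inequality gives $\mathbf E_{0,m}|\zeta-1|\le C\Lambda\sqrt{\theta/N}$. Insert both bounds in Proposition 2 at $t=0$, and use $1+\theta\le2\sqrt{N\theta}$. ∎

## 5. Temperature chaos

### 5.1 The two-temperature approach

Sample one configuration at each temperature, with the same disorder, and let

$$P_N(q;\beta_1,\beta_2)=\mathbb E\,G_{\beta_1}\otimes G_{\beta_2}\big(|R|\ge q\big).$$

**Theorem 1.** *Assume (H). Let $I\subset(0,\infty)$ be a compact interval and let $q\in(0,1]$. There is $c=c(\lambda,I,q)>0$ such that, for all $N$ and all $\beta_1,\beta_2\in I$ with $\Delta=|\beta_1-\beta_2|>0$,*

$$P_N(q;\beta_1,\beta_2)\le\exp\Big(1-\frac{c\,N\Delta^2}{\log^{11}(e+1/\Delta)}\Big).$$

**Theorem 2.** *Assume (H), and let $I\subset(\beta_c,\infty)$ be a compact interval. There are $q_0,C>0$ such that, for $q\le q_0$, $N\ge C$ and $0\le\Delta\le1$,*

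$$\int_I-\log P_N(q;\beta,\beta+\Delta)\,d\beta\le C(1+N\Delta^2).$$

Thus $N\Delta^2$ is the correct variable, up to the logarithm, over the whole range from $\Delta\sim N^{-1/2}$ to $\Delta\sim1$. In particular, the cross overlap vanishes at every temperature once $\Delta\gg N^{-1/2}\log^{11/2}N$. For $\Delta=O(N^{-1/2})$ it stays of order one with positive probability at most temperatures in the spin glass phase.

The next result concerns the dependence on $q$.

**Theorem 3.** *Assume (H), and fix distinct $\beta_1,\beta_2>0$. There is $c=c(\lambda,\beta_1,\beta_2)>0$ such that, for every $q\in(0,1]$,*

$$\lim_{N\to\infty}\mathbb P\Big(G_{\beta_1}\otimes G_{\beta_2}(|R|\ge q)\le e^{-cq^2N}\Big)=1 .$$

### 5.2 Chaos in WSK at finite size

*Proof of Theorem 1.* We use the notation of Section 4.2. We have $W\ge e^{\theta q^2}G_{\beta_2}(|R|\ge q)$, and $y^m\ge y$ on $[0,1]$. Therefore

$$P_N(q;\beta_1,\beta_2)\le e^{-m\theta q^2}\,\mathbf EW^m.\tag{11}$$

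By convexity, first in $m$ and then in $\theta$,

$$\log\mathbf EW^m\le m\,\mathbf E_{0,m}\log W\le2m\theta\,\mathbf E_{0,m}\kappa_+=2m\theta\,\mathbf E_{0,m}[\kappa_-+\kappa].\tag{12}$$

We first bound $\kappa_-$. On $O_k$, the Gram matrix of the $k$ replicas has norm at most $2$, so $\sum_{l\le k}R(S,S^l)^2\le2$. Hence

$$G_{\beta_2}^{\otimes k}(O_k)\le e^{2\theta}\langle e^{-\theta R^2}\rangle_{\beta_2}^k\le e^{\theta(2-k\kappa_-)}.$$

If $\kappa_-\ge3/k$, the event of Proposition 1 therefore occurs. Take $k=\lceil36/q^2\rceil$ and $m=c_k/4$. The density of $\mathbf P_{0,m}$ is at most $e^{2m\theta}$, so

$$\mathbf E_{0,m}\kappa_-\le\frac3k+e^{1-c_k\theta/2}\le\frac{q^2}6$$

whenever $\theta\le N$ exceeds a constant $\theta_0\ge1$.

We next bound $\kappa$. Put

$$L=\log(e+1/\Delta),\qquad K=\lceil C_2L\rceil,\qquad\theta=c_2N\Delta^2/L^{11},$$

with $C_2\ge1$. The right side of (10) is at most

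$$\frac Cm\Big((2C_2)^{11/2}\sqrt{c_2}+e^{1-C_2}\Big).$$

Choose $C_2$ large and then $c_2$ small, so that this is at most $q^2/12$ and $\theta\le cN$. Increase $\theta_0$ so that $\theta\ge\theta_0$ also implies $N\ge C$.

For $\theta\ge\theta_0$, inequalities (11) and (12) give $P_N\le e^{-m\theta q^2/2}$. For $\theta<\theta_0$, the claimed bound exceeds $1$ once $c$ is small enough. ∎

*Proof of Theorem 2.* The $N$-spin model at $\beta$ is the cavity system of the $(N+1)$-spin model at $\beta\sqrt{1+1/N}$. Apply Lemma 2 with $s=0$ and no change of law. It shows that $\mathbb E\langle R^2\rangle_{\beta_N}\to\int q^2d\mu$ whenever $\beta_N\to\beta\in I$, and this limit is positive by Lemma 1. By compactness, there are $q_0,p_0>0$ such that $P_N(q_0;\beta,\beta)\ge p_0$ for all $\beta\in I$ and large $N$.

The mean relative entropy of $G_\beta$ with respect to $G_{\beta+\Delta}$ is at most

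$$\mathcal K(\beta)=\Delta\big(\mathbb E\langle H\rangle_{\beta+\Delta}-\mathbb E\langle H\rangle_\beta\big).$$

Since $|\mathbb E\langle H\rangle|\le CN$, we have $\int_I\mathcal K\,d\beta\le CN\Delta^2$. The entropy inequality for the event $\{|R|\ge q_0\}$ gives

$$-p_0\log P_N(q_0;\beta,\beta+\Delta)\le\mathcal K(\beta)+\log2 .$$

Integrate over $I$. Smaller $q$ follows by monotonicity. ∎

### 5.3 Small overlaps

*Proof of Theorem 3.* Let $\mu_j$ and $f_j$ be a minimizer and the free energy at $\beta_j$, and put $a_j=\beta_jw$.

*Step 1: the susceptibility profiles differ.* By Lemma 1, both functions $w\mapsto\chi^{a_j}(0)/\beta_j$ have norm at most $1$ in $L^2(\lambda)$. They are different, because they equal $\beta_jw^2+O(w^4)$ near zero. Their scalar product is therefore less than $1$, that is,

$$\delta:=\beta_1\beta_2-\overline{\chi^{a_1}(0)\,\chi^{a_2}(0)}>0.\tag{13}$$

This plays the role of the Cauchy inequality for the moments of $w$ in [1].

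*Step 2: a common parametrization.* Let $\xi_j\sim\mu_j$ be coupled monotonically. Let $x(t)$ be the distribution function of $\xi_1+\xi_2$, and put $T=2D$. By linear interpolation, there are nondecreasing functions $q_j:[0,T]\to[0,D]$ with

$$q_1(t)+q_2(t)=t,\qquad q_j(\xi_1+\xi_2)=\xi_j.$$

Then $x(t)=\mu_j[0,q_j(t)]$ for $dq_j$-almost every $t$.

Put $\Phi^j(t,y)=\Phi^{a_j}_{\mu_j}(q_j(t),y)-a_j^2(1-D)/2$. It solves

$$\partial_t\Phi^j+\tfrac12\dot q_j\big(\Phi^j_{yy}+x(\Phi^j_y)^2\big)=0,\qquad\Phi^j(T,y)=\log2\cosh a_jy .$$

Write $M_j(t)$ and $\chi_j(t)$ for $M^{a_j}$ and $\chi^{a_j}$ at $q_j(t)$. We claim that

$$\overline{\chi_j+xM_j}=\beta_j^2\Big(xq_j+\int_t^Tx\,dq_j\Big).\tag{14}$$

By (3), the two sides agree at $T$, and their differentials are $\overline{M_j}\,dx$ and $\beta_j^2q_j\,dx$. These coincide because $\Gamma(q)=q$ on the support of $\mu_j$.

*Step 3: the two-copy bound.* Let $Q(t)$ be a Lipschitz path of symmetric $2\times2$ matrices, with $Q(0)=0$, $\dot Q$ positive semidefinite and $Q_{12}(T)=u$. For $\gamma\in\mathbb R$, let $\Psi$ solve

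$$\partial_t\Psi+\frac12\sum_{j,k}\dot Q_{jk}(\Psi_{jk}+x\Psi_j\Psi_k)=0,\qquad
\Psi(T,y)=\log\sum_{s_1,s_2=\pm1}e^{a_1s_1y_1+a_2s_2y_2+\gamma a_1a_2s_1s_2}.\tag{15}$$

Subscripts on $\Psi$ denote derivatives in $y_1,y_2$. Up to $O(\eta)+o(1)$, the free energy of the pairs with $|R-u|\le\eta$ is at most

$$\mathcal B=\overline{\Psi(0,0)}-\gamma\beta_1\beta_2u-\frac12\sum_{j,k}\beta_j\beta_k\int_0^TxQ_{jk}\,dQ_{jk}+\frac14\sum_j\beta_j^2\big(Q_{jj}(T)-D\big)^2 .$$

This is the Guerra–Talagrand bound; see [14, Section 15.7] and [15, Section 2]. The interpolation is unchanged by the weights, which enter only the overlap and the final one-site term. The last sum in $\mathcal B$ is the self-overlap term in the derivative along the interpolation.

*Step 4: the trial path.* For a large constant $A$, set

$$\pi(t)=\exp\Big(A\int_t^Tx\Big),\qquad\hat p=\gamma\pi,\qquad p(t)=A\int_0^t\hat p,\qquad
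\dot Q=\begin{pmatrix}\dot q_1+\dot p^2&\dot p\\ \dot p&\dot q_2+\dot p^2\end{pmatrix}.$$

The matrix $\dot Q$ is positive semidefinite because $\dot q_1+\dot q_2=1$. Moreover $d\hat p=-x\,dp$ and $u=\gamma A\int\pi$. We let $\gamma\to0$ with $A$ fixed.

Write $\phi_j=\Phi^j_y(t,y_j)$ and $\phi_j'=\Phi^j_{yy}(t,y_j)$. Insert the approximate solution

$$V=\Phi^1+\Phi^2+\hat p\,\phi_1\phi_2$$

in the left side of the equation in (15). The terms of order $1$ and $\gamma$ cancel. The residual is

$$\begin{aligned}\mathcal R={}&\dot p\,\hat p\,\big[\phi_1'\phi_2'+x(\phi_1'\phi_2^2+\phi_1^2\phi_2')\big]+\frac x2\hat p^2\big[\dot q_1(\phi_1'\phi_2)^2+\dot q_2(\phi_1\phi_2')^2\big]\\&+\frac{\dot p^2}2\sum_j(\phi_j'+x\phi_j^2)+O(|\gamma|^3).\end{aligned}$$

At time $T$ we have $|\Psi-V|\le C\gamma^2$. Here and below, $C$ does not depend on $A$. Itô's formula gives

$$(\Psi-V)(0,0)=E\Big[(\Psi-V)(T,Y_T)+\int_0^T\mathcal R(t,Y_t)\,dt\Big],$$

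where $Y$ has diffusion matrix $\dot Q$ and drift $\frac x2\dot Q\nabla(\Psi+V)$.

The same formula from other starting points shows that $\Psi-V=O(\gamma^2)$ uniformly. The Hessians are bounded, so $\nabla(\Psi-V)\to0$ uniformly. By Gronwall's lemma, $Y$ converges to a pair of independent Parisi diffusions at times $q_1(t)$ and $q_2(t)$, uniformly in $w$.

We now collect the terms of order $\gamma^2$ in $\mathcal B$. By (14), the term with $\dot p^2$ in $\mathcal R$ cancels the second-order part of the integrals with $j=k$. The integrals with $j\ne k$, together with $-\gamma\beta_1\beta_2u$, sum to $-\beta_1\beta_2\int\hat p\,dp$. The term with $\hat p^2$ in $\mathcal R$ is at most $C\gamma^2\pi^2$. Since $\pi\ge1$, we obtain

$$\limsup_{\gamma\to0}\frac{\mathcal B-f_1-f_2}{\gamma^2}\le A\int\pi^2\big(\overline{\chi_1\chi_2}-\beta_1\beta_2\big)+\int Ax\pi^2\,\overline{\chi_1M_2+M_1\chi_2}+C\int\pi^2 .$$

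The first term is at most $-A\delta\int\pi^2$, by (13) and the monotonicity of $\chi_j$. In the second term, $Ax\pi^2=-(\pi^2)'/2$. The other factor is nonnegative, Lipschitz and zero at $t=0$, so integration by parts bounds this term by $C\int\pi^2$.

For large $A$ the total is negative. Since $u$ is a fixed multiple of $\gamma$, there are $c,u_0>0$ such that

$$\mathcal B\le f_1+f_2-cu^2\qquad\text{for }|u|\le u_0 .$$

*Step 5: conclusion.* Cover $q\le|u|\le u_0$ by finitely many short windows and use Gaussian concentration. With probability tending to one, this range has Gibbs weight at most $e^{-cq^2N/2}$. By Theorem 1 and Markov's inequality, the range $|R|\ge u_0$ has weight at most $e^{-c'N}$, also with probability tending to one. Neither constant depends on $q$. ∎

## 6. Conclusions

In zero field and under (H), the exponential law used in [1] to estimate simulation sizes holds at finite $N$ as an upper bound, at all temperatures, with a logarithmic loss. In the spin glass phase, for small overlaps and on average over the temperature, the variable $N\Delta T^2$ is the right one. At fixed distinct temperatures the free energy shift is at least quadratic in the overlap, in contrast with the seventh power predicted for the SK model.

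Heterogeneity enters at three points. The light spins give the identity of Proposition 2. The continuum of weights determines the cavity free energy in rare samples. The change of the susceptibility profile with temperature gives the gap (13).

Some predictions of [1] are not settled here. The constant in Theorem 1 comes from a compactness argument, so we do not obtain the cubic regime or the numerical coefficients near the critical point. Assumption (H) excludes purely bimodal weights. The logarithm comes from the extrapolation to $w=0$. We expect that it can be removed, but we have not proved this.

## Appendix

### A1. Stability analysis: proof of Lemma 1

The argument follows the homogeneous case [16, 17]. By the formula for the directional derivative of the Parisi equation [17, Theorem 2], applied to each weight, the derivative of $\mathcal P$ at $\mu$ towards $\nu$ is

$$\frac{\beta^2}2\int\mathcal G\,d(\nu-\mu),\qquad\mathcal G(q)=\int_q^1(\Gamma(t)-t)\,dt .$$

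So every point in the support of $\mu$ minimizes $\mathcal G$. Since $\Gamma\le D$, the function $\mathcal G$ is strictly increasing on $[D,1]$, and the support lies in $[0,D]$. At a positive support point $\mathcal G'=0$, which means $\Gamma(q)=q$. Also $\Gamma(0)=0$.

Suppose that $q_*=\min\operatorname{supp}\mu>0$. On $[0,q_*]$, the process $Y$ is a Brownian motion and $\Phi_y(t,Y_t)$ is a martingale. Expanding the odd function $\Phi_y(q_*,\cdot)$ in Hermite polynomials gives

$$\Gamma(t)=\sum_{n\text{ odd}}\alpha_n(t/q_*)^n,\qquad\alpha_n\ge0,\qquad\sum_n\alpha_n=q_* .$$

For $w>0$, that function is bounded and strictly increasing, so it is not linear. Hence $\alpha_1<q_*$, and $\Gamma(t)<t$ on $(0,q_*)$. This gives $\mathcal G(0)<\mathcal G(q_*)$, a contradiction.

Since $0$ minimizes $\mathcal G$, we have $\Gamma'(0)\le1$. By (3), this is the stated inequality. If $\mu=\delta_0$, then $\chi^a(0)=a^2$ and the inequality reads $\beta\le\beta_c$. ∎

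### A2. The cavity functional: proof of Lemma 3

By Lemma 1 and compactness, there is $\delta>0$ such that $\mathcal P(\nu)\ge f+2\delta$ whenever $\nu[0,1/k)=0$. Suppose the lemma fails for this $\delta$. Then for $s=n$ and $\eta=e^{-n^3}$ there is a deterministic measure $G_n$ that satisfies the hypotheses and has $\mathcal A_n(G_n)<f+\delta$.

We use three results from [12]. Their proofs use only the Gram structure and the constancy of the self-overlap.

1. Suppose $s\to\infty$ and the Gaussian fluctuations of $\log\int e^{sg}dG_n$ are $o(s^2)$. Then the Ghirlanda–Guerra identities hold asymptotically on average over $(x_p)$ (Theorem 3.2). Here the fluctuations are $O(s)$, because $G_n$ is deterministic. The parameters $(x_p)$ can be fixed so that the identities hold and the lower limit of the functional does not increase (Lemma 3.3).
2. A limiting overlap array that satisfies these identities is nonnegative and ultrametric. It is determined by the law $\nu$ of one overlap, and it is the limit of the corresponding Ruelle cascades (Theorems 2.13–2.17).
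3. The cavity functional is continuous in the law of the overlap array (Theorem 1.3). It therefore converges to $\mathcal P(\nu)$, as in Section 3.5 there.

Along a subsequence we obtain $\mathcal P(\nu)\le f+\delta$. Hence $a=\nu[0,1/k)>0$.

Let $B_j$ be the event that all mutual overlaps of $j$ replicas in the limiting array are less than $1/k$. For each $l\le j$, the Ghirlanda–Guerra identities give

$$P(B_j,\ R_{l,j+1}\ge1/k)=\frac{1-a}j\,P(B_j).$$

A union bound gives $P(B_{j+1})\ge aP(B_j)$, as in [5, Lemma 4]. So $P(B_k)\ge a^{k-1}$. Since $O_k$ is open, its mean weight under the perturbed measures has lower limit at least $a^{k-1}$.

By (5), however, this mean weight is at most $e^{Ck^2n^2}e^{-n^3}$, which tends to zero. This is a contradiction. ∎
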